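# Online allocation and the exact price of adaptation for pointwise mean-approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner chooses where to take $n$ noisy evaluations of a function on $[0,1]^d$, and wants a small mean squared error at every point. When the Hölder exponent $\alpha$ is unknown and the design is fixed in advance, the best adaptive rate is Lepski's $(\log n/n)^{2\alpha/(2\alpha+d)}$. We show that online allocation improves it to $(\log\log n/n)^{2\alpha/(2\alpha+d)}$, and that no sequential strategy does better. For $\alpha\le1$ we determine the exact asymptotic constant under unknown heteroscedastic noise. One four-round strategy attains it for all exponents and all Hölder constants. Its allocation is a random multiplicative cascade, and sampling in proportion to the noise variance is strictly suboptimal. We also prove an oracle inequality for every bounded function at every point, in which $\log\log n$ replaces the classical factor $\log n$ of ideal spatial adaptation.

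## 1 Setting and previous work

Let $\mathcal X=[0,1]^d$ and let $f:\mathcal X\to[-1,1]$ be an unknown measurable function. We ask how well $f$ can be approximated at all points from $n$ sequential queries, when neither its smoothness nor the noise level is known. Throughout, $\ell=\log\log n$.

**Observed process.** A query at $x$ returns $Y=f(x)+\mathbf{noise}(x)$. The noise is centered, is drawn afresh at each query, and has unknown variance $\sigma^2(x)$. We write $\bar\sigma^2=\int_{\mathcal X}\sigma^2$.

**Allocation.** A *strategy* $\mathcal A$ makes at most $n$ queries and outputs a function $\hat f_n$. Each query may depend on the past observations and on internal randomness. The strategy is *passive* if its queries do not depend on the observations.

**Smoothness.** We say that $f$ is $(L,\alpha)$-Hölder *at $x$* if some polynomial $P$ of degree less than $\alpha$ satisfies $|f(y)-P(y)|\le L\|y-x\|^\alpha$ for all $y\in\mathcal X$. The norm is Euclidean. For $\alpha\le1$ this means $|f(y)-f(x)|\le L\|y-x\|^\alpha$. The class $\mathcal H(\alpha,L)$ consists of the functions with this property at every point.

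**Local loss.** We consider
$$R_n(\mathcal A,f,x)=\mathbb E\big[(\hat f_n(x)-f(x))^2\big],\qquad \mathcal L_n(\mathcal A;\alpha,L)=\sup_{f\in\mathcal H(\alpha,L)}\ \sup_{x\in\mathcal X}R_n(\mathcal A,f,x).$$
The strategy is not told $x$, so the same $n$ queries must serve every point.

### Previous work

Maillard and Carpentier [2012] extended active mean estimation for finitely many arms (Antos et al. [2010], Carpentier et al. [2011]) to the cells of a partition of $\mathcal X$. Their loss is the largest quadratic error over the cells, and they point out that $\sup_xR_n$ is its limit for fine partitions. Their algorithm needs $\alpha$ and $L$. They list the knowledge of $\alpha$ as a limitation, and suggest estimating it under an extra assumption of the kind used by Giné and Nickl [2010]. They also ask for procedures that are exactly optimal to first order.

For passive designs, the cost of not knowing $\alpha$ is classical. The pointwise rate $n^{-2\alpha/(2\alpha+d)}$ becomes $(\log n/n)^{2\alpha/(2\alpha+d)}$ (Lepski [1990], Brown and Low [1996]). Lepski and Spokoiny [1997] found the exact constant, and Shihab and Habib [2026] give a recent account. The same logarithm appears in the oracle inequalities of spatial adaptation (Donoho and Johnstone [1994], Lepski et al. [1997]).

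Known results on sequential designs show no gain in rate over Hölder classes. Castro et al. [2005] prove this for the integrated risk. Paquier et al. [2026] prove it for minimization, and hence for estimation in supremum norm, including the logarithmic factor. Bull [2013] obtains faster rates in local supremum norm for functions whose roughness can be detected at coarse scales, and keeps the $\log n/n$ rate over Hölder classes. Efromovich [2008] uses a sequential design to improve the constant of the integrated risk under heteroscedastic noise.

We show that sequential designs do improve the adaptive rate for the local loss, with no extra assumption on $f$, and we find the optimal risk to first order.

Several of our tools have precedents. Resampling suspicious coordinates comes from sparse recovery (Haupt et al. [2011], Malloy and Nowak [2014]), although here the signal need not be sparse. Pooling evidence over blocks recalls Hall et al. [1998]. Measuring the variation of $f$ in a cell through its sub-cells is from Maillard and Carpentier [2012]. The extremal bump is that of Korostelev [1993], and multiplicative cascades are studied by Kahane and Peyrière [1976]. Our lower bound mixes over about $\log n$ scales, as in Spokoiny [1996], and uses a sequential version of a truncation argument for likelihood ratios found in Dümbgen and Spokoiny [2001].

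**Outline.** Section 2 describes the oracle, the passive barrier and the origin of the constant. Section 3 gives the assumptions and the algorithm. Section 4 states and discusses the results. The proofs are in the appendices.

## 2 The local loss: oracle and passive strategies

### 2.1 Oracle allocation on a homogeneous partition

Divide $\mathcal X$ into cubes of side $h$. An oracle that knows $\sigma^2$ equalizes the noise of the cell averages by sampling with density $\sigma^2/\bar\sigma^2$. Each average then has noise variance $\bar\sigma^2/(nh^d)$. If the oracle also knows $\alpha\le1$, it balances this against the squared bias $L^2h^{2\alpha}$ and obtains the rate $n^{-\rho}$. Here and below,
$$\rho=\rho(\alpha)=\frac{2\alpha}{2\alpha+d},\qquad T=T(\alpha)=1+\frac1\rho .$$

For $\alpha\le1$, the Hölder function of height $\delta$ at $x$ that is hardest to distinguish from zero is the bump $(\delta-L\|y-x\|^\alpha)_+$. Its energy is
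$$\mathcal E(\delta)=\int_{\mathbb R^d}(\delta-L\|y\|^\alpha)_+^2\,dy=\kappa L^{-d/\alpha}\delta^{2/\rho},\qquad \kappa=\frac{2\alpha^2V_d}{(\alpha+d)(2\alpha+d)},$$
where $V_d$ is the volume of the unit ball.

### 2.2 Passive strategies

Lepski's argument applies to every passive design. We recall it for comparison.

**Lemma 1.** *Let the noise be standard Gaussian and let $\alpha\le1$. Suppose passive strategies $\mathcal A_n$ satisfy $\sup_xR_n(\mathcal A_n,0,x)\le n^{-\rho'}$ for some $\rho'>\rho(\alpha)$. Then $\mathcal L_n(\mathcal A_n;\alpha,L)\ge c'(\log n/n)^{\rho}$ for some $c'>0$ and all large $n$.*

*Proof.* Take $0<c<(\rho'-\rho)/2$ and define $\delta$ by $n\mathcal E(\delta)=c\log n$. By averaging over the center, there is an $x$ whose bump $g$ satisfies $\mathbb E\sum_sg(X_s)^2\le c\log n$, where the $X_s$ are the queries. The event $F=\{\sum_sg(X_s)^2\le2c\log n\}$ then has probability at least $1/2$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives
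$$\mathbb P_g\big(F,\ |\hat f_n(x)|>\delta/2\big)\le n^{c}\cdot 2n^{-\rho'/2}/\delta\to0 .$$
Hence $R_n(\mathcal A_n,g,x)\ge(1/2-o(1))\delta^2/4$. ∎

### 2.3 Intuition for the rate and the constant

The reasoning in this subsection is informal. The proofs use only definition (1).

A passive learner needs $n\mathcal E(\delta)/\bar\sigma^2$ to be of order $\log n$ before it can trust a bump, because false alarms must be polynomially rare. An active learner can use a lower threshold and sample again where an alarm occurs. However, each point lies in about $\log n$ dyadic cubes. If false alarms have probability much larger than $1/\log n$, they cover the whole domain and cannot all be checked. This suggests the threshold $2\log\log n$.

Now suppose that the sampling density near $x$ is $D$ times the oracle density, where $D$ is random with mean one. The bump is missed when $nD\mathcal E(\delta)<2\ell\bar\sigma^2$, and a miss costs $\delta^2$. Since $f$ is fixed before $D$ is drawn, the worst risk is proportional to $\sup_t t^{-\rho}\,\mathbb P(D\le t)$. This is smallest when $\mathbb P(D\le t)=(t/T)^\rho$ on $[0,T]$.

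We therefore define $\varphi_n$ by $nT\mathcal E(\sqrt{\varphi_n})=2\ell\bar\sigma^2$, that is,
$$\varphi_n(\alpha,L)=\left(\frac{2(\alpha+d)(2\alpha+d)}{\alpha(4\alpha+d)V_d}\cdot\frac{L^{d/\alpha}\,\bar\sigma^2\log\log n}{n}\right)^{\frac{2\alpha}{2\alpha+d}}.\tag{1}$$

The best law of $D$ depends on the unknown $\alpha$. But different exponents involve different spatial scales, so a single design can have the right law at each scale.

## 3 An online algorithm for allocation and local mean-approximation

### 3.1 Assumptions

For $\beta\in(0,1]$, we say that the noise belongs to $\mathcal N(\beta)$ if, for all $x,y\in\mathcal X$ and $t\in\mathbb R$,
$$\log\mathbb E\,e^{t\,\mathbf{noise}(x)}\le\frac{t^2\sigma^2(x)}2,\qquad \sigma^2(x)\le1,\qquad|\sigma^2(x)-\sigma^2(y)|\le\frac{\|x-y\|^\beta}{\beta},\qquad\bar\sigma^2\ge\beta .$$
As in Maillard and Carpentier [2012], the noise is thus exactly sub-Gaussian with a Hölder variance. The classes increase as $\beta\downarrow0$, and the learner does not know $\beta$. The variance may vanish on part of the domain.

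### 3.2 Empirical estimation of the approximation error on each cell

A *cube of level $j$* is a cell of the dyadic partition of side $2^{-j}$, and $Q_j(x)$ is the one containing $x$. Let $j_0=\lceil\log_2\log n\rceil$. Let $J$ be the largest integer with $2^{Jd}\le n/\sqrt\ell$, and let $\Gamma$ be the grid of centers of the cubes of level $J$.

**Parameters.** The algorithm uses:

- a number $\epsilon\in(0,1/10]$, a degree $r\ge0$ and a depth $u\ge1$;
- a spacing $w\ge1$ and an offset $\tau$, which define the *permitted levels* $j\ge0$, $j\equiv\tau\pmod w$;
- a weight $W:\mathcal X\to[W_-,W_+]$, with $W_->0$, that is constant on cubes of level $J$ and has average one on each cube of level $j_0$.

We always have $W\equiv1$ or $r=0$. The numbers $\epsilon,r,u,w,W_\pm$ are fixed as $n$ grows. The meaning of "large $n$" depends only on them and on $d$ and $\beta$.

**Variance estimation.** At the center of each cube of level $j_0$, take $\lceil\sqrt n\rceil$ pairs of observations $(Y,Y')$, and let $\hat\sigma^2$ be the average of $(Y-Y')^2/2$. On that cube set $v=\min(\hat\sigma^2,1)+1/\ell$. Let $\bar v=\int v$. We call this step the *pilot*.

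**Lemma 2.** *For large $n$, with probability at least $1-n^{-2}$, we have $\sigma^2\le v\le\sigma^2+2/\ell$ everywhere.*

We say that the pilot *succeeds* on this event.

**Scans.** Put
$$m=\frac{(1-\epsilon)n}{\bar v\,2^{Jd}},\qquad s_j^2=\frac{2^{jd}\,\bar v}{(1-\epsilon)n}.$$
To *scan* a union of cubes *at intensity $k$* is to query each of its grid points $z$ exactly $\lceil k\,m\,v(z)W(z)\rceil$ times and to record the average $Y(z)$. Every scan uses new observations.

**Cell statistics.** For a cube $Q$ of level $j$, let
$$\|g\|_Q^2=m\sum_{z\in Q\cap\Gamma}W(z)g(z)^2 .$$
Note that $m\,\#(Q\cap\Gamma)=s_j^{-2}$. Let $P_Qg$ be the orthogonal projection of $g$ on the polynomials of degree at most $r$. Let $P_Q^+g$ be equal to $P_{Q'}g$ on each sub-cube $Q'$ of level $j+u$. Define
$$S_Q(g)=\|P_Q^+g-P_Qg\|_Q,\qquad\theta_Q=S_Q(f).$$
Then $S_Q(g)$ is the norm of an orthogonal projection of $g$, of rank at most $p=2^{ud}\binom{d+r}{d}$. For $r=0$, the statistic $S_Q(Y)^2$ is a normalized empirical variance between sub-cells.

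### 3.3 The screening and confirmation algorithm

The *tested* levels are $0\le j\le J_1$, where $J_1=J-r-u-w$. Set
$$\lambda^2=2(1+6\epsilon)\ell,\qquad K_1=\lceil(\log n)^\epsilon\rceil,\qquad K_2=\lceil\log n\rceil .$$
Let $M_0=1$. Let $M_1$ and $M_2$ be the smallest powers of $2^d$ that are at least $(\log n)^{1+4\epsilon}$ and $(\log n)^6$ respectively.

A level $j$ is *coarse* if $2^{jd}<M_2$. At any other tested level $j$, a *block of rank $i$* is a dyadic cube made of $M_i$ cubes of level $j$. Different levels are processed separately.

---

**Algorithm 1.**

1. **Pilot.** Compute $v$.
2. **Screening.** Scan $\mathcal X$ at intensity $1$. At coarse levels, *validate* $Q$ if $S_Q(Y)>3\lambda$. At the other tested levels, *flag* $Q$ if $S_Q(Y)>\lambda$. Also scan $\mathcal X$ at intensity $\epsilon/2$, and set the result $Y^{\rm est}$ aside.
3. **Confirmation.** For $i=1$ and then $i=2$, consider each non-coarse tested level $j$ and each block $B$ of rank $i$.
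   - If $B$ contains at least $K_i$ flagged blocks of rank $i-1$, flag $B$.
   - Otherwise, scan its flagged blocks of rank $i-1$ at intensity $K_i$. Flag $B$ if one of the rescanned cubes $Q$ of level $j$ has $S_Q(Y)>\lambda$ in this scan.
4. **Validation.** At non-coarse tested levels, validate $Q$ if $Q$ and its blocks of ranks $1$ and $2$ are all flagged.
5. **Output.** Let $\hat\jmath=\hat\jmath(x)$ be the smallest permitted level that exceeds the level of every validated cube containing $x$. Return $\hat f_n(x)=(P_{Q_{\hat\jmath}(x)}Y^{\rm est})(x)$, clipped to $[-1,1]$.

---

The algorithm samples in four rounds. A block with many alarms is accepted without new samples, so only isolated alarms are checked. This keeps the cost of confirmation negligible for every $f$.

**Proposition 1.** *For large $n$, Algorithm 1 always makes at most $n$ queries. Given a successful pilot, it has the following properties.*

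*(a) Let $Q$ be a tested cube. Put $\lambda_Q=3\lambda$ if its level is coarse and $\lambda_Q=\lambda$ otherwise. If $\theta_Q>\lambda_Q$, then*
$$\mathbb P(Q\text{ is not validated})\le\frac{3p}{(\theta_Q-\lambda_Q)^2}.$$
*In all cases, $\theta_Q^2\,\mathbb P(Q\text{ is not validated})\le36\lambda^2$.*

*(b) If every tested cube $Q\subseteq Q_{j^*}(x)$ has $\theta_Q\le1$, then*
$$\sum_{g\ge0}2^{gd}\,\mathbb P\big(Q_{j^*+g}(x)\text{ is validated}\big)\le1 .$$

### 3.4 The cascade allocation

The *plain strategy of degree $r$* is Algorithm 1 with $\epsilon=1/10$, $u=w=1$ and $W\equiv1$. The exact constant requires a random weight, which we now construct.

Fix integers $N\ge4$ and $q\ge1$. For $1\le k\le N-1$, let $\rho_k=1-(k-1)/N$, and define independent variables $B_k\in(0,1]$ as follows. The variable $B_1$ is uniform. For $k\ge2$, the variable $B_k$ equals $1$ with probability $\rho_k/\rho_{k-1}$, and otherwise has distribution function $t^{\rho_k}$. For $1\le i\le2^{qd}$, let $b_{k,i}$ be the quantile of $B_k$ of order $i/2^{qd}$. Let $\bar b_k$ be the average of these quantiles.

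Let $g_k$ be the smallest permitted level that is at least $k\log_2n/(Nd)$. In each cube of level $g_k$, list the $2^{qd}$ sub-cubes of level $g_k+q$ in a fixed order. The function $W_k$ takes the values $b_{k,i}/\bar b_k$ on these sub-cubes, cyclically shifted by $\omega_k$. The shifts $\omega_1,\dots,\omega_{N-1}$ are independent and uniform. Set $W=W_1\cdots W_{N-1}$.

**Lemma 3.** *Given $\epsilon$ and $N$, one can choose $q$ and $W_\pm$, independently of $w$ and $\tau$, so that the following holds for large $n$. The weight $W$ meets the requirements of Section 3.2. For $k<N-1$, the product $W_{k+1}\cdots W_{N-1}$ has average one on every cube of level at most $g_{k+1}$. For all $x$, $k$ and $t>0$,*
$$\mathbb P\big(W_1(x)\cdots W_k(x)\le t\big)\le\left(\frac{t}{(1-\epsilon)(1+1/\rho_k)}\right)^{\rho_k}.$$

The *cascade strategy* uses this weight, the degree $r=0$ and a uniform offset $\tau$ modulo $w$. It also shifts the domain at random. Let $\eta=2^{-j_0}$, let $U$ be uniform on $[0,\eta)^d$, and let $\pi$ be the nearest-point projection on $\mathcal X$. The strategy runs Algorithm 1 on
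$$F(y)=f\Big(\pi\Big(\frac{y-U}{1-\eta}\Big)\Big),\qquad y\in\mathcal X,$$
and returns $\hat f_n(x)=\hat F_n((1-\eta)x+U)$. A query of $F$ is one query of $f$. The output is piecewise constant.

## 4 Performance of the strategy and discussion

**Theorem 1 (Main result).** *Let $\varphi_n$ be given by (1).*

*(i) There is a sequence $\mathcal A_n$ of four-round strategies, depending only on $n$ and $d$, such that for every $\beta\in(0,1]$,*
$$\limsup_{n\to\infty}\ \sup\ \frac{R_n(\mathcal A_n,f,x)}{\varphi_n(\alpha,L)}\le1 .$$
*The supremum is over $\alpha\in[\beta,1]$, $L\in[\beta,1/\beta]$, all noises in $\mathcal N(\beta)$, all $f:\mathcal X\to[-1,1]$, and all $x$ at which $f$ is $(L,\alpha)$-Hölder.*

*(ii) Fix $L>0$ and a Gaussian noise in some $\mathcal N(\beta)$, both of which may be known to the learner. For every sequence of strategies $\mathcal A_n$ and every set $S\subseteq(0,1]$ of positive outer Lebesgue measure,*
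$$\liminf_{n\to\infty}\ \sup_{\alpha\in S}\ \frac{\mathcal L_n(\mathcal A_n;\alpha,L)}{\varphi_n(\alpha,L)}\ge1 .$$
*Consequently, $\limsup_n\mathcal L_n(\mathcal A_n;\alpha,L)/\varphi_n(\alpha,L)\ge1$ for almost every $\alpha\in(0,1]$.*

In particular, for Gaussian noise and any compact interval $I\subset(0,1]$ of positive length,
$$\lim_{n\to\infty}\ \inf_{\mathcal A}\ \sup_{\alpha\in I}\ \frac{\mathcal L_n(\mathcal A;\alpha,L)}{\varphi_n(\alpha,L)}=1 .$$

The second theorem assumes no smoothness. Let $b_r(f;x,h)$ be the error of best uniform approximation of $f$ by polynomials of degree at most $r$ on $\{y\in\mathcal X:\|y-x\|\le h\}$.

**Theorem 2 (Oracle inequality).** *Let $\mathcal A_n$ be the plain strategy of degree $r$, and let the noise be in $\mathcal N(\beta)$. For $n\ge n_0(d,r,\beta)$, every $f:\mathcal X\to[-1,1]$ and every $x\in\mathcal X$,*
$$R_n(\mathcal A_n,f,x)\le C(d,r)\inf_{0<h\le1}\left\{b_r(f;x,h)^2+\frac{\bar\sigma^2\log\log n}{nh^d}\right\}.$$

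**Corollary 1.** *Fix $L>0$, a Gaussian noise in $\mathcal N(\beta)$ and a compact interval $I\subset(0,\infty)$ of positive length. As $n\to\infty$, the quantity*
$$\inf_{\mathcal A}\ \sup_{\alpha\in I}\ \Big(\frac{n}{\log\log n}\Big)^{\frac{2\alpha}{2\alpha+d}}\mathcal L_n(\mathcal A;\alpha,L)$$
*stays bounded away from $0$ and $\infty$.*

**The price of adaptation.** Lemma 1 and Corollary 1 separate passive from active sampling on ordinary Hölder classes. They also show that $\log\log n$ is the smallest possible factor in Theorem 2. The constant in (1) does not depend on the interval $I$. Knowing $\alpha$ to any fixed accuracy therefore gives no first-order gain in the worst case. Neither does knowing $L$ and $\sigma^2$, or using more than four rounds.

**The optimal allocation is random.** The noise enters only through $\bar\sigma^2$, as it does for the oracle, with no factor measuring how uneven the allocation is. Yet tracking the oracle density $\sigma^2/\bar\sigma^2$ at all scales loses a factor of at least $T^\rho$ (Remark 1 in Appendix E). For Lipschitz functions on $[0,1]$, we have $\varphi_n=(6L\bar\sigma^2\ell/(5n))^{2/3}$ and $T^\rho=(5/2)^{2/3}\approx1.84$.

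**Limitations.** The results are asymptotic, and the proofs need very large $n$. We make no claim about practical sample sizes. The constant in Theorem 1 is a minimax constant for the limiting loss. It is not a competitive ratio against the function-dependent oracle that Maillard and Carpentier [2012] consider on a fixed partition. Our learner also chooses its query points, whereas theirs samples uniformly within sub-cells. Finally, "almost every $\alpha$" cannot be replaced by "every $\alpha$", since a strategy tuned to one exponent has loss of order $n^{-\rho}$ there.

**Conclusion and future work.** Online allocation reduces the price of pointwise adaptation from $\log n$ to exactly $\log\log n$. The exact constant for $\alpha>1$ remains open, as does the smallest number of rounds that attains (1).

## References

A. Antos, V. Grover and C. Szepesvári. Active learning in heteroscedastic noise. *Theoret. Comput. Sci.*, 411, 2010.

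L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24, 1996.

A. D. Bull. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, 41, 2013.

A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*, 2011.

R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.

D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

L. Dümbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 29, 2001.

S. Efromovich. Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.*, 35, 2008.

E. Giné and R. Nickl. Confidence bands in density estimation. *Ann. Statist.*, 38, 2010.

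P. Hall, G. Kerkyacharian and D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26, 1998.

J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 57, 2011.

J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 22, 1976.

A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38, 1993.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.

O. V. Lepski, E. Mammen and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.*, 25, 1997.

O. V. Lepski and V. G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.*, 25, 1997.

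O.-A. Maillard and A. Carpentier. Online allocation and homogeneous partitioning for piecewise constant mean-approximation. hal-00742893, 2012.

M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory*, 60, 2014.

T. Paquier, A. B. Tsybakov, F. Portier and M. M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.

I. F. Shihab and A. B. Habib. The cost of adaptivity: matching lower bounds across learning problems. arXiv:2608.08826, 2026.

V. G. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24, 1996.

## A Preliminary results

**Proof of Lemma 2.** At a center $z$, the variables $(Y-Y')^2/2$ have mean $\sigma^2(z)$ and are sub-exponential with a numerical constant. By Bernstein's inequality, $|\hat\sigma^2-\sigma^2(z)|>1/(2\ell)$ has probability at most $2\exp(-c\sqrt n/\ell^2)$. There are at most $(2\log n)^d$ centers, so a union bound gives probability at most $n^{-2}$ for large $n$. On each cube, $\sigma^2$ differs from $\sigma^2(z)$ by at most $\beta^{-1}(\sqrt d/\log n)^\beta\le1/(2\ell)$. The two inequalities follow. ∎

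**Lemma 4.** *Given a successful pilot, let $\xi=Y-f$ be the noise of a scan of $Q$ at intensity $k$. Let $\Pi$ be an orthogonal projection for $\|\cdot\|_Q$, of rank at most $p$. Then $\mathbb E\|\Pi\xi\|_Q^2\le p/k$, and for $t\ge1$,*
$$\mathbb P\big(\sqrt k\,\|\Pi\xi\|_Q>t\big)\le2t^pe^{-t^2/2}.$$

*Proof.* The coordinates $\zeta_z=\sqrt{kmW(z)}\,\xi(z)$ are independent, centered and $1$-sub-Gaussian. In these coordinates $\Pi$ is a Euclidean projection, which gives the first claim. For an independent standard Gaussian vector $G$ and $0\le a<1$,
$$\mathbb Ee^{a\|\Pi\zeta\|^2/2}=\mathbb Ee^{\sqrt a\langle\Pi G,\zeta\rangle}\le\mathbb Ee^{a\|\Pi G\|^2/2}\le(1-a)^{-p/2}.$$
Apply Markov's inequality with $a=1-t^{-2}$. ∎

**Polynomials on the grid.** A cube $Q$ of level $j\le J-r$ has at least $r+1$ grid points per side. There is $c_0=c_0(d,r)$ such that every polynomial of degree at most $r$ is bounded on $Q$ by $c_0$ times its root mean square over $Q\cap\Gamma$. For each grid size this is equivalence of norms. The constant is uniform because the Gram matrices converge to that of Lebesgue measure as the grid is refined. For $r=0$ we have $c_0=1$.

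Put $C_0=c_0/\sqrt{W_-}$. For every such polynomial $P$ and every function $g$,
$$\sup_Q|P|\le C_0s_j\|P\|_Q,\qquad\sup_Q|P_Qg|\le c_0\sup_Q|g|,\qquad\theta_Q\le\frac{\sqrt{W_+}}{s_j}\sup_Q|f-P|.\tag{2}$$
The second inequality uses that $W\equiv1$ or $r=0$. The third, for tested $Q$, follows from $\theta_Q=S_Q(f-P)\le\|f-P\|_Q$.

**Proof of Lemma 3.** For $s\ge0$ and $k\ge2$,
$$\mathbb EB_k^s=\frac{\rho_k}{\rho_{k-1}}+\Big(1-\frac{\rho_k}{\rho_{k-1}}\Big)\frac{\rho_k}{\rho_k+s}=\frac{\rho_k}{\rho_{k-1}}\cdot\frac{\rho_{k-1}+s}{\rho_k+s}.$$
Hence $\mathbb E(B_1\cdots B_k)^s=\rho_k/(\rho_k+s)$. So $B_1\cdots B_k$ has distribution function $t^{\rho_k}$ on $[0,1]$ and mean $(1+1/\rho_k)^{-1}$.

Since $\bar b_k\to\mathbb EB_k$ as $q\to\infty$, we can fix $q$ such that $(\bar b_1\cdots\bar b_k)^{-1}\ge(1-\epsilon)(1+1/\rho_k)$ for all $k$. For fixed $x$, the variables $\bar b_kW_k(x)$ are independent. Each stochastically dominates $B_k$, because the order of the quantile is rounded up. This gives the probability bound.

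All the $b_{k,i}$ are positive, which gives $W_\pm$. For large $n$ we have $j_0\le g_1$, $g_k+q\le g_{k+1}$ and $g_{N-1}+q\le J$. Each $W_k$ has average one on cubes of level $g_k$ and is constant on cubes of level $g_k+q$. Averaging the factors one at a time, starting from the finest, proves the remaining claims. ∎

## B Budget and validation: proof of Proposition 1

**Step 1. Budget.** The pilot uses $o(n)$ queries. Since $W$ has average one on each cube of level $j_0$, where $v$ is constant, $\sum_zm\,v(z)W(z)=(1-\epsilon)n$. The two full scans therefore cost at most
$$(1+\epsilon/2)(1-\epsilon)n+2n/\sqrt\ell\le(1-\epsilon/2)n+o(n).$$

We always have $1/\ell\le v\le2$. So scanning a set of volume $V$ at intensity $k\ge1$ costs $O(Vk\ell n)$. In confirmation round $i$, the volume scanned at one level is at most $K_iM_{i-1}/M_i$, and there are $O(\log n)$ levels. This round thus costs
$$O\big(n\ell\log n\cdot K_i^2M_{i-1}/M_i\big).$$
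This is $O(n\ell(\log n)^{-2\epsilon})$ for $i=1$ and $O(n\ell(\log n)^{-2+4\epsilon})$ for $i=2$. Both are $o(n)$.

For the next two steps, imagine that an independent scan of all of $\mathcal X$ is drawn in advance for each level and each confirmation round. The algorithm reveals only the parts it needs.

**Step 2. Missed cubes.** A cube $Q$ is validated whenever $S_Q(Y)>\lambda_Q$ in each of the at most three scans attached to its level. Since $S_Q(Y)\ge\theta_Q-S_Q(\xi)$, Lemma 4 and Markov's inequality give the first claim of (a). The second claim is trivial if $\theta_Q\le6\lambda$. Otherwise $\theta_Q-\lambda_Q\ge\theta_Q/2$, and the product is at most $12p\le36\lambda^2$.

**Step 3. False validations.** Call a block *quiet* if all its cubes of the level under study have $\theta_Q\le1$. Let $p_i$ be the largest probability that a quiet block of rank $i$ is flagged. By Lemma 4, for large $n$,
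$$p_0\le2\lambda^pe^{-(\lambda-1)^2/2}\le(\log n)^{-1-5\epsilon}.$$
The same lemma gives two more bounds for a cube with $\theta_Q\le1$. At a coarse level, it is validated with probability at most $(\log n)^{-8}$. In a scan at intensity $K_i$, it has $S_Q(Y)>\lambda$ with probability at most $e^{-4K_i}$.

At a given level and rank, the flags of distinct blocks depend on disjoint sets of observations, so they are independent. A union bound over sets of $K_i$ sub-blocks, and over the cubes of the block, gives
$$p_i\le(M_ip_{i-1})^{K_i}+M_ie^{-4K_i}.$$
For large $n$ we have $M_1p_0\le e^{-4}$, so $p_1\le2M_1e^{-4K_1}\le(\log n)^{-8}$. Then $M_2p_1\le e^{-4}$, so $p_2\le2M_2n^{-4}\le n^{-3}$.

If $2^{gd}\ge M_i$ and the level $j^*+g$ is not coarse, the block of rank $i$ containing $Q_{j^*+g}(x)$ lies inside $Q_{j^*}(x)$, and so it is quiet. If $2^{gd}\ge M_2$, that level is not coarse. Splitting the sum in (b) at $2^{gd}=M_1$ and $2^{gd}=M_2$ bounds it by
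$$M_1(\log n)^{-1-5\epsilon}+M_2(\log n)^{-8}+2n\cdot n^{-3},$$
which tends to zero. ∎

## C The oracle inequality

Fix $x$. Write $f_j=(P_{Q_j(x)}f)(x)$, and let $b_j$ be the error of best uniform approximation of $f$ on $Q_j(x)$ by polynomials of degree at most $r$. For $j\le J_1$, put
$$\Delta_j=\sum_{i<j}|f_{i+1}-f_i|\ \mathbb I\{Q_i(x)\text{ is not validated}\}.$$
We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Lemma 5.** *Given the parameters and a successful pilot, the following hold for large $n$.*

*(a) If $j^*$ is as in Proposition 1(b), then $R_n\le\|f(x)-f_{\hat\jmath}\|_2^2+Cs_{j^*}^2$, where $C$ depends only on $d,\epsilon,r,u,w,W_-$.*

*(b) We have $\|\Delta_j\|_2\le21C_0\lambda s_j$. On the event $\{\hat\jmath\le j\}$, we have $|f_j-f_{\hat\jmath}|\le\Delta_j$.*

*(c) We have $|f(x)-f_{\hat\jmath}|\le(1+c_0)b_j+\Delta_j$.*

*Proof.* (a) Clipping can only reduce the error. The noise of $Y^{\rm est}$ is centered and independent of $\hat\jmath$. By (2) and Lemma 4, it contributes at most $(2p/\epsilon)C_0^2\,\mathbb Es_{\hat\jmath}^2$.

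If no cube containing $x$ is validated at a level $j^*$ or higher, then $\hat\jmath\le j^*+w$. If the highest validated level is $j^*+g$, then $\hat\jmath\le j^*+g+w$. Proposition 1(b) therefore gives $\mathbb Es_{\hat\jmath}^2\le2^{wd+1}s_{j^*}^2$.

(b) Let $Q=Q_i(x)$ and $Q'=Q_{i+1}(x)$. On $Q'$ we have $P_{Q'}f-P_Qf=P_{Q'}(P_Q^+f-P_Qf)$. So (2) gives $|f_{i+1}-f_i|\le C_0s_{i+1}\theta_Q$. By Proposition 1(a) and Minkowski's inequality,
$$\|\Delta_j\|_2\le6C_0\lambda\sum_{i<j}s_{i+1}\le21C_0\lambda s_j .$$
The second claim holds because $Q_i(x)$ is not validated for any $i\ge\hat\jmath$.

(c) Projections reproduce polynomials, so (2) gives $|f(x)-f_i|\le(1+c_0)b_j$ for $j\le i\le J-r$. Use this with $i=\hat\jmath$ if $\hat\jmath\ge j$. Otherwise use it with $i=j$, together with (b). ∎

**Proof of Theorem 2.** A failed pilot contributes at most $4n^{-2}\le\bar\sigma^2\ell/n$. Assume it succeeds, so that $\bar\sigma^2\le\bar v\le2\bar\sigma^2$ for large $n$. Given $h$, let $j$ be the smallest level with $\sqrt d\,2^{-j}\le h$. Then
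$$b_j\le b_r(f;x,h),\qquad\lambda^2s_j^2\le C\,\frac{\bar\sigma^2\ell}{nh^d}.$$

If $j>J_1$, then $\lambda^2s_j^2\ge c\bar\sigma^2\sqrt\ell\ge4$ for large $n$, and the bound is trivial.

Otherwise, let $j^*$ be the smallest level $j^*\ge j$ with $s_{j^*}\ge b_j$. By (2), every tested cube inside $Q_{j^*}(x)$ has $\theta_Q\le1$. Also $s_{j^*}^2\le\max(s_j^2,2^db_j^2)$. Lemma 5 gives $R_n\le C(d,r)(b_j^2+\lambda^2s_j^2)$. ∎

## D The exact upper bound: proof of Theorem 1(i)

Fix $\epsilon\in(0,1/10]$ and $\beta$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over the range of the supremum in the theorem. On that range $\rho(\beta)\le\rho\le2/3$.

Choose $N\ge4$ such that
$$1+1/\rho'\ge(1-\epsilon)(1+1/\rho)\quad\text{whenever}\quad\rho(\beta)\le\rho\le\rho'\le\rho+3/N.\tag{3}$$
Lemma 3 then fixes $q$ and $W_\pm$. We run the cascade strategy with $u=2a$. The integers $a\ge q$ and then $w$ are chosen in Step 3, in terms of $\epsilon$, $\beta$ and $d$ only.

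**Step 1. The shift.** Since $\pi$ is $1$-Lipschitz, $F$ is $(L/(1-\eta),\alpha)$-Hölder at $(1-\eta)x+U$. For large $n$ its noise is in $\mathcal N(\beta/2)$, with integrated variance $\bar\sigma^2+O(\eta)$. Replacing $L$ by $L/(1-\eta)$ multiplies $\varphi_n$ by $1+o(1)$.

We now write $f$, $x$ and $L$ for the shifted function, point and constant, and keep the original $\bar\sigma$. For every $j\ge j_0$, the position of $x$ within $Q_j(x)$ is uniform. A failed pilot contributes $o(\varphi_n)$, so we assume it succeeds. Then $\bar v=(1+o(1))\bar\sigma^2$.

**Step 2. The variance and a crude bound on the bias.** Let $j^*$ be the smallest level with $\sqrt{W_+}\,L(\sqrt d\,2^{-j^*})^\alpha\le s_{j^*}$. By (2), Lemma 5(a) applies, and $s_{j^*}^2=O(n^{-\rho})=o(\varphi_n)$. It remains to bound $f(x)-f_{\hat\jmath}$.

Put $\delta_0=\sqrt{\varphi_n}$ and $h_0=(\delta_0/L)^{1/\alpha}$. Define the critical level $j_\alpha$ by $h_0/2<2^{-j_\alpha}\le h_0$. Then
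$$nT\mathcal E(\delta_0)=nT\kappa\,\delta_0^2h_0^d=2\ell\bar\sigma^2,\qquad2^{j_\alpha d}=n^{1-\rho+o(1)}.\tag{4}$$
For large $n$, all levels within a fixed distance of $j_\alpha$ are tested, are not coarse, and exceed $j_0$.

By (4), $\lambda s_{j_\alpha}\le C(d,\beta)\delta_0$. Also $b_{j_\alpha}\le\sqrt d\,\delta_0$. So Lemma 5(b) and (c) give a constant $C_1$, **independent of $a$ and $w$**, such that
$$\|f(x)-f_{\hat\jmath}\|_2\le C_1\delta_0,\qquad\|\Delta_{j_\alpha-a}\|_2\le C_12^{-ad/2}\delta_0.\tag{5}$$
These bounds hold conditionally on $U$, $\tau$, $W$ and the pilot.

**Step 3. A good position.** Put $j=j_\alpha-a$ and $Q=Q_j(x)$. Let $\zeta_1=(2T(\beta)/W_-)^{1/2}>1$ and $A=\zeta_1^{1/\beta}$. Call $(U,\tau)$ *good* if both of the following hold:

- no permitted level lies in $[j_\alpha-2a,\ j_\alpha+a]$;
- the ball of center $x$ and radius $Ah_0$ lies in $Q$.

The pair fails to be good with probability at most $(3a+1)/w+4dA2^{-a}$. Choose $a$, and then $w$, so that this is at most $\epsilon/C_1^2$ and so that
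$$\sqrt d\,2^{-a\beta}\le\epsilon,\qquad C_12^{-ad/2}\le\epsilon .$$
By (5), the pairs that are not good contribute at most $\epsilon\delta_0^2$ to the mean squared bias.

Fix a good pair, and let $\delta=|f(x)-f_j|$. Every cube $Q'$ of level $j_\alpha+a$ satisfies $L\operatorname{diam}(Q')^\alpha\le\epsilon\delta_0$. Since $\hat\jmath$ is permitted, there are two cases. If $\hat\jmath>j_\alpha+a$, then $|f(x)-f_{\hat\jmath}|\le\epsilon\delta_0$. Otherwise $\hat\jmath<j$, so $Q$ is not validated and Lemma 5(b) applies. In both cases,
$$|f(x)-f_{\hat\jmath}|\le\epsilon\delta_0+\Delta_j+\delta\,\mathbb I\{Q\text{ is not validated}\},\qquad\|\Delta_j\|_2\le\epsilon\delta_0.\tag{6}$$

**Step 4. The local sampling density.** Let $k$ be the largest index with $g_k<j_\alpha$. By (4), for large $n$ this index exists and $\rho\le\rho_k\le\rho+3/N$. Since the pair is good, $g_k+q\le j$, and $g_{k+1}>j+u$ if $k<N-1$. Therefore $W_1\cdots W_k$ takes a single value $D\ge W_-$ on $Q$, and $W$ has average $D$ on each sub-cube of $Q$ of level $j+u$.

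The factor $D$ cancels in the weighted mean $f_j$. So $\delta$ does not depend on $\omega_1,\dots,\omega_k$. Condition on $U$, $\tau$, the pilot and the remaining shifts. Then $\delta$ is fixed, and Lemma 3 and (3) give
$$\mathbb P(D\le t)\le\Big(\frac{t}{(1-\epsilon)^2T}\Big)^{\rho}\qquad\text{for all }t>0.\tag{7}$$
Here we used $\min(1,s^{\rho_k})\le s^\rho$.

**Step 5. A large bias is detected.** Let $\zeta=\min\{(\delta/\delta_0-\epsilon)_+,\ \zeta_1\}$. Let $Q'\subset Q$ have level $j+u=j_\alpha+a$, and let $y\in Q'$. The constant $P_{Q'}f$ is an average of values of $f$ on $Q'$. As $\alpha\le1$,
$$|P_{Q'}f-f(x)|\le L\|y-x\|^\alpha+\epsilon\delta_0,\qquad\text{and hence}\qquad|P_{Q'}f-f_j|\ge(\zeta\delta_0-L\|y-x\|^\alpha)_+ .$$
This bump has radius $\zeta^{1/\alpha}h_0\le Ah_0$, so its support lies in $Q$. Using (4),
$$\theta_Q^2=\frac{(1-\epsilon)nD}{\bar v}\sum_{Q'}\operatorname{vol}(Q')\,(P_{Q'}f-f_j)^2\ \ge\ \frac{(1-\epsilon)nD}{\bar v}\,\mathcal E(\zeta\delta_0)=(1-\epsilon+o(1))\,2\ell\,\frac{D\zeta^{2/\rho}}{T}.$$

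Let $\Omega=\{D\zeta^{2/\rho}\le(1+10\epsilon)T\}$. Outside $\Omega$, we get $\theta_Q^2\ge2(1+7\epsilon)\ell$ for large $n$. By Proposition 1(a), $Q$ then fails to be validated with probability $O(1/\ell)$. Since $\delta\le\sqrt d\,2^a\delta_0$,
$$\big\|\delta\,\mathbb I\{Q\text{ is not validated}\}\big\|_2\le\delta\sqrt{\mathbb P(\Omega)}+o(\delta_0).$$

If $\zeta=\zeta_1$, then $D\zeta^{2/\rho}>W_-\zeta_1^2\ge2T$, so $\Omega$ is empty. Otherwise $\delta\le(\zeta+\epsilon)\delta_0$, and (7) gives $\zeta^2\,\mathbb P(\Omega)\le(1+10\epsilon)/(1-\epsilon)^2$. In both cases, (6) yields, for large $n$,
$$\|f(x)-f_{\hat\jmath}\|_2\le\Big(3\epsilon+\frac{\sqrt{1+10\epsilon}}{1-\epsilon}+o(1)\Big)\delta_0\le(1+10\epsilon)\delta_0 .$$

**Step 6. Conclusion.** Adding the contributions, we obtain $R_n\le((1+10\epsilon)^2+2\epsilon)\varphi_n$ for $n\ge n(\epsilon,\beta,d)$.

For $i\ge10$, take the strategy built for $\epsilon=\beta=1/i$. Choose increasing integers $n_i$ beyond which it respects the budget and satisfies this bound. Use it for $n_i\le n<n_{i+1}$. The ranges in the theorem increase as $\beta$ decreases, so this single sequence works for every $\beta$. ∎

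## E The lower bound

We first show that every design has a long range of scales over which its density near a typical point is essentially bounded by a single variable of mean one. We then hide a bump at one of these scales.

### E.1 A range of scales with a common density

**Lemma 6.** *Let $\mathcal G$ be an equicontinuous family of functions $G:\mathbb R^d\to[0,1]$ that vanish outside the unit ball and satisfy $G(0)=1$. For every $\eta\in(0,1)$ there are constants $M$ and $C$ with the following property.*

*Fix $M$ disjoint bounded open intervals in $(0,\infty)$. For $n$ large and any random points $X_1,\dots,X_n\in\mathcal X$, one can choose one of these intervals $(\gamma,\gamma')$, and a probability density $Z$ on $\mathcal X$ that is a function of the points, such that the following holds. For $x$ uniform and independent of the points, with probability at least $1-\eta$,*
$$\sum_sG\Big(\frac{X_s-x}h\Big)^2\le(Z(x)+\eta)\,nh^d\!\int G^2,\qquad\#\{s:\|X_s-x\|\le h\}\le Cnh^d,\tag{8}$$
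*simultaneously for all $G\in\mathcal G$ and all $h\in[n^{-\gamma'}\log n,\ n^{-\gamma}/\log n]$.*

*Proof.* Let $Z_j$ be the histogram density of the points at level $j$. By Jensen's inequality, $a_j=\mathbb E\int\sqrt{Z_j}$ is non-increasing in $j$ and lies in $[0,1]$. To each interval attach the levels $i=\lceil\gamma\log_2n\rceil$ and $j=\lfloor\gamma'\log_2n\rfloor$. For one of the intervals, $a_i-a_j\le1/M$. Choose it, and put $Z=Z_i$.

On a cube $Q$ of level $i$, the function $Z$ is constant. Define
$$\Delta_Q=\sqrt Z-\operatorname{avg}_Q\sqrt{Z_j}\ \ge0,\qquad e_Q=\operatorname{avg}_Q|Z_j-Z| .$$
We have $\operatorname{avg}_Q(\sqrt{Z_j}-\sqrt Z)^2=2\sqrt Z\,\Delta_Q$ and $\operatorname{avg}_Q(\sqrt{Z_j}+\sqrt Z)^2\le4Z$. The Cauchy–Schwarz inequality gives $e_Q^2\le8Z^{3/2}\Delta_Q$.

Take $Q=Q_i(x)$. By Markov's inequality, with probability at least $1-\eta/2$ we have $Z(x)\le4/\eta$ and $\Delta_Q\le4/(\eta M)$. On this event $e_Q\le C_\eta M^{-1/2}$.

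Let $H(x)$ be the Hardy–Littlewood maximal function of $|Z_j-Z|\mathbb I_Q$ at $x$. By the weak-type $(1,1)$ inequality, $H>M^{-1/4}$ on at most a fraction $C_de_QM^{1/4}$ of $Q$. For the cubes just described, this fraction is at most $\eta/4$ once $M$ is large.

In the stated range, $h2^i\le2/\log n$. So with probability $1-o(1)$, all the balls $B(x,2h)$ lie in $Q$. Altogether, with probability at least $1-\eta$, these balls lie in $Q$, $Z(x)\le4/\eta$ and $H(x)\le M^{-1/4}$.

In the same range, $2^{-j}/h\le2/\log n$. Moving a point within its cube of level $j$ therefore changes $G((\cdot-x)/h)^2$ by $o(1)$, uniformly. Hence
$$\begin{aligned}\frac1n\sum_sG\Big(\frac{X_s-x}h\Big)^2&\le\int_{B(x,2h)}\Big(G\Big(\frac{y-x}h\Big)^2+o(1)\Big)Z_j(y)\,dy\\&\le h^d\Big(Z(x)\!\int G^2+C_dH(x)+o(1)\Big).\end{aligned}$$
By equicontinuity, $\inf_{\mathcal G}\int G^2>0$. So the first inequality in (8) holds when $M$, and then $n$, is large. For the second, the count is at most $n\int_{B(x,2h)}Z_j\le C_d\,nh^d(Z(x)+H(x))$. ∎

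### E.2 Mixtures of sequential likelihood ratios

**Lemma 7.** *Let $\xi_1,\dots,\xi_n$ be adapted to a filtration, each standard Gaussian given the past. For $1\le k\le K$, let $a_{k,s}\in[0,1]$ be predictable. Suppose that, almost surely,*
$$\sum_sa_{k,s}^2\le2(1-\epsilon)\log K,\qquad\sum_sa_{k,s}a_{k',s}\le\chi\quad(k\ne k').\tag{9}$$
*Let $\Lambda_k=\exp\sum_s(a_{k,s}\xi_s-a_{k,s}^2/2)$. Then*
$$\mathbb E\Big|\frac1K\sum_k\Lambda_k-1\Big|\le\frac{16}{\epsilon^2\log K}+\big(4K^{-\epsilon/2}\log K+e^\chi-1\big)^{1/2}.$$

*Proof.* Write $\Lambda_{k,s}$ for the martingale of partial products, and put $b=K^{1-\epsilon/2}$. Define
$$\tilde a_{k,s}=a_{k,s}\,\mathbb I\Big\{\max_{s'<s}\Lambda_{k,s'}\le b\Big\},$$
and let $\tilde\Lambda_{k,s}$ and $\tilde\Lambda_k$ be built from $\tilde a$ in the same way.

The variables $\Lambda_k$ and $\tilde\Lambda_k$ have mean one and agree outside $F_k=\{\max_s\Lambda_{k,s}>b\}$. So $\mathbb E|\Lambda_k-\tilde\Lambda_k|\le2\,\mathbb E[\Lambda_k\mathbb I_{F_k}]$. Under the measure with density $\Lambda_k$, the process $\log\Lambda_{k,s}$ is a centered martingale of variance at most $2\log K$, plus a drift of at most $(1-\epsilon)\log K$. On $F_k$ this martingale exceeds $(\epsilon/2)\log K$. Kolmogorov's inequality gives $\mathbb E[\Lambda_k\mathbb I_{F_k}]\le8/(\epsilon^2\log K)$.

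Next, $e^y-1\le2y$ on $[0,1]$, and $\tilde\Lambda_{k,s-1}\le b$ whenever $\tilde a_{k,s}\ne0$. Hence
$$\begin{aligned}\mathbb E\tilde\Lambda_k^2-1&=\sum_s\mathbb E\big[\tilde\Lambda_{k,s-1}^2(e^{\tilde a_{k,s}^2}-1)\big]\le2b\sum_s\mathbb E\big[\tilde\Lambda_{k,s-1}\tilde a_{k,s}^2\big]\\&=2b\,\mathbb E\Big[\tilde\Lambda_k\sum_s\tilde a_{k,s}^2\Big]\le4b\log K .\end{aligned}$$

For $k\neq k'$, the product $\tilde\Lambda_k\tilde\Lambda_{k'}$ is the exponential martingale of $\tilde a_k+\tilde a_{k'}$ multiplied by $\exp\sum_s\tilde a_{k,s}\tilde a_{k',s}\le e^\chi$. Its mean is thus at most $e^\chi$. So the variance of $K^{-1}\sum_k\tilde\Lambda_k$ is at most $4K^{-\epsilon/2}\log K+e^\chi-1$. ∎

### E.3 Proof of Theorem 1(ii)

Suppose that, along a subsequence,
$$\mathcal L_n(\mathcal A_n;\alpha,L)\le R\,\varphi_n(\alpha,L)\quad\text{for all }\alpha\in S,\tag{10}$$
with $R<\infty$. We work along this subsequence and show that $R\ge1$. We may assume that exactly $n$ queries $X_1,\dots,X_n$ are made. Write $Y_s=f(X_s)+\sigma(X_s)\xi_s$ with $\xi_s$ standard Gaussian, and let $\mathbb P_0$ be the law under $f=0$.

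**Step 1. The scales and the point.** Call $\alpha\in S$ *essential* if each of its neighborhoods meets $S$ in a set of positive outer measure. The other points of $S$ form a null set. So there are essential points $\alpha_*<\alpha^*$.

Let $\mathcal G=\{(1-\|y\|^\alpha)_+:\alpha_*/2\le\alpha\le1\}$. Fix $\eta\in(0,1)$ and take $M$ from Lemma 6. Fix $0<\epsilon<\min(\alpha_*,\alpha^*-\alpha_*)/2$.

Every neighborhood of $\alpha_*$ contains infinitely many essential points. We can therefore find $M$ disjoint closed intervals in $[\alpha_*-\epsilon,\alpha_*+\epsilon]$, each meeting $S$ in a set of positive outer measure. Enlarge their images under $\alpha\mapsto1/(2\alpha+d)$ to disjoint open intervals. Apply Lemma 6 to these intervals and to the design under $\mathbb P_0$. This gives a density $Z$ and selects one of the closed intervals, which we call $I$.

Now draw $x$ with density $\sigma^2/\bar\sigma^2$, independently of the experiment, and put
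$$D=\frac{\bar\sigma^2Z(x)}{\sigma^2(x)},\qquad\text{so that}\qquad\mathbb ED\le1 .$$
Let $\Omega$ be the event that (8) holds and $\sigma^2(x)\ge\sqrt\eta$. The density of $x$ is at most $1/\bar\sigma^2$, so $\mathbb P(\Omega^c)\le2\sqrt\eta/\bar\sigma^2$.

Fix $t>0$. Put $t'=t+\sqrt\eta$ and $\Omega_t=\Omega\cap\{D\le t\}$. On $\Omega_t$,
$$Z(x)+\eta\le t'\sigma^2(x)/\bar\sigma^2.\tag{11}$$

**Step 2. The bumps.** Take a maximal family $\alpha_1>\dots>\alpha_K$ in $S\cap I$ with gaps of at least $\ell^2/\log n$. By maximality, $c\log n/\ell^2\le K\le\log n$ for large $n$. Hence $\log K=(1+o(1))\ell$.

Condition on a point $x$ with $\sigma^2(x)\ge\sqrt\eta$. All estimates below are uniform over such points. Define
$$g_k(y)=(\delta_k-L\|y-x\|^{\alpha_k})_+,\qquad\delta_k^2=\varphi_n(\alpha_k,L)\Big(\frac{(1-2\epsilon)T(\alpha_k)}{t'}\Big)^{\rho(\alpha_k)}.$$
For large $n$, $g_k\in\mathcal H(\alpha_k,L)$. By the definition of $\varphi_n$,
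$$nt'\int_{\mathbb R^d}g_k^2=2(1-2\epsilon)\ell\bar\sigma^2.\tag{12}$$

The radius $h_k$ of $g_k$ therefore satisfies
$$n\delta_k^2h_k^d=O(\ell),\qquad\log h_k=-\frac{\log n}{2\alpha_k+d}+O(\log\ell).$$
For large $n$, every $h_k$ lies in the range of (8), and $h_{k+1}/h_k\le1/\log n$. On the supports of the bumps, $\sigma^2=(1+o(1))\sigma^2(x)$.

Put $a^0_{k,s}=g_k(X_s)/\sigma(X_s)$, read as $0$ outside the support of $g_k$. For large $n$ it lies in $[0,1]$. On $\Omega_t$, (8), (11) and (12) give
$$\sum_s(a^0_{k,s})^2\le(1+o(1))\,2(1-2\epsilon)\ell\le2(1-\epsilon)\log K .$$
For $k<k'$, the second inequality in (8) gives, on $\Omega_t$,
$$\sum_sa^0_{k,s}a^0_{k',s}=O\big(\delta_k\delta_{k'}\,nh_{k'}^d\big)=O\big(\ell\,(h_{k'}/h_k)^{d/2}\big)\le\chi,\qquad\text{where }\chi=(\log n)^{-1/3}.$$

**Step 3. Change of measure.** Let $a_{k,s}=a^0_{k,s}$ as long as the partial sums of $a^0$, up to and including time $s$, satisfy all the constraints (9). From the first violation on, set $a_{k,s}=0$ for all $k$. These coefficients are predictable, since $X_s$ is chosen before $\xi_s$ is drawn. So Lemma 7 applies under $\mathbb P_0$, and its bound is $o(1)$. On $\Omega_t$ no violation occurs, so there $\Lambda_k=d\mathbb P_{g_k}/d\mathbb P_0$.

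Let $F=\{|\hat f_n(x)|\le\epsilon\min_k\delta_k\}$. The zero function belongs to $\mathcal H(\alpha^*,L)$, and $\alpha_k\le\alpha_*+\epsilon<\alpha^*$. So (10) gives
$$\mathbb P_0(F^c)\le\frac{R\,\varphi_n(\alpha^*,L)}{\epsilon^2\min_k\delta_k^2}=o(1).$$
Consequently,
$$\frac1K\sum_k\mathbb P_{g_k}(F)\ \ge\ \mathbb E_0\Big[\mathbb I_{F\cap\Omega_t}\,\frac1K\sum_k\Lambda_k\Big]\ \ge\ \mathbb P_0(\Omega_t\mid x)-o(1).$$

Under $g_k$, the error at $x$ is at least $(1-\epsilon)\delta_k$ on $F$. By (10),
$$\mathbb P_{g_k}(F)\le\frac{R\,\varphi_n(\alpha_k,L)}{(1-\epsilon)^2\delta_k^2}.$$
Combining the last two displays and averaging over $x$, we obtain, for every fixed $t>0$,
$$\mathbb P(D\le t)\le\frac R{(1-\epsilon)^2}\sup_{|\alpha-\alpha_*|\le\epsilon}\Big(\frac{t+\sqrt\eta}{(1-2\epsilon)T(\alpha)}\Big)^{\rho(\alpha)}+\frac{2\sqrt\eta}{\bar\sigma^2}+o(1).\tag{13}$$

**Step 4. The budget constraint.** Write $\rho=\rho(\alpha_*)$ and $T=T(\alpha_*)$. The variable $D$ does not depend on $t$, and
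$$\int_0^T\mathbb P(D\le t)\,dt=\mathbb E(T-D)_+\ge T-1=\frac1\rho .$$
Integrate (13) over $(0,T)$ and let $n\to\infty$, using the reverse Fatou lemma. Then let $\epsilon$ and $\eta$ tend to zero. We get
$$\frac1\rho\le R\int_0^T\Big(\frac tT\Big)^\rho dt=\frac{RT}{1+\rho}=\frac R\rho .$$
Hence $R\ge1$.

For the last assertion, consider the exponents at which the upper limit of $\mathcal L_n/\varphi_n$ is less than one. They form the union over $i\ge2$ of the sets
$$\{\alpha:\ \mathcal L_n(\mathcal A_n;\alpha,L)\le(1-1/i)\varphi_n(\alpha,L)\text{ for all }n\ge i+1\}.$$
Each of these sets is null by what we have just proved. ∎

**Remark 1.** Suppose that under $f=0$ the histograms $Z_j$ of the design converge to $\sigma^2/\bar\sigma^2$ in $L^1$, in probability, uniformly over $2^{jd}\le n^{1-c}$ for each $c>0$. Then $D\to1$ in probability. Letting $n\to\infty$, then $\epsilon,\eta\to0$ and $t\downarrow1$ in (13) gives $R\ge T(\alpha_*)^{\rho(\alpha_*)}>1$.

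**Proof of Corollary 1.** For the upper bound, apply Theorem 2 with $r=\lceil\max I\rceil-1$ and $h=(\ell/n)^{1/(2\alpha+d)}$.

For the lower bound, fix a smooth $G:\mathbb R^d\to[0,1]$ supported in the unit ball, with $G(0)=1$. By Taylor's formula, there is $c>0$ such that $cLh^\alpha G((\cdot-x)/h)\in\mathcal H(\alpha,L)$ for all $\alpha\in I$ and all small $h$. The bump of height $\delta$ in this family has energy $(cL)^{-d/\alpha}\delta^{2/\rho}\int G^2$. Use these bumps and $\mathcal G=\{G\}$ in Section E.3, with $\epsilon<1/2$, and define $\varphi_n$ from this energy by the equation preceding (1). The proof is otherwise unchanged, and the new $\varphi_n$ is of order $(\ell/n)^{\rho(\alpha)}$ uniformly on $I$. ∎
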